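\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cosim}{\operatorname{cosim}}
\newcommand{\spt}{\sigma_{\mathrm{pt}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Spectral Mapping Theorem for Homogeneous Nonlinear Eigenproblems and Its Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $J$ be a closed, convex, coercive, densely defined, absolutely $p$-homogeneous functional on a reflexive Banach space. We study how its nonlinear spectrum changes under a filter, that is, an operation which respects linear contractions, as the Moreau envelope does. Each filter has a scalar function $f$. We show that it preserves eigenvectors and maps every variational eigenvalue $\lambda_k$ exactly to $f(\lambda_k)$. Our main result determines when fractional powers create no additional spectrum. On $L^r$, $1<r<\infty$, and on quotients of its subspaces, every fractional power of order $s>s_*(r)$ has exactly the eigenvectors of $J$, and its spectrum is $\sigma(J)^s$. For each $0<s<s_*(r)$, some fractional power of order $s$ creates a spurious eigenvalue, already in dimension two. The threshold $s_*(r)<1$ is given by the best constant in a scalar triangle inequality, and it vanishes only for $r=2$. As a consequence, for all $1<p<\infty$ and $0<s<1$, the Dirichlet $p$-Laplacian on a bounded domain has a fractional power with the same eigenfunctions and with eigenvalues $\lambda^s$.
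\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Much of linear spectral theory rests on applying a function to an operator. Resolvents, fractional powers, and the filters of regularization theory all have the form $f(A)$, and the spectral mapping theorem describes their spectra completely. Nonlinear eigenproblems, as used in imaging and clustering \cite{BB,Gilboa,HB}, have no spectral measure on which such a theory could be built. Nevertheless, Laubmann, Friedrich, and Tenbrinck \cite{LFT} found by duality that the Moreau envelope rescales nonlinear eigenvalues by an explicit formula, and they compared this with linear regularization. We ask whether a general spectral mapping theorem lies behind their observation.

Throughout, $1<p<\infty$ and $q=\frac{p}{p-1}$ are fixed. The class of proper, lower semi-continuous, convex functionals on $X$ is denoted by $\Gamma_0(X)$.

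\begin{definition}[Pair, eigenvector]
A \emph{pair} $(H,J)$ on a real reflexive Banach space $(X,|\cdot|_H)$ consists of $H=\frac1p|\cdot|_H^p$ and an absolutely $p$-homogeneous $J\in\Gamma_0(X)$ with dense domain such that
\begin{equation}\label{eq:growth}
H\le cJ\quad\text{for some }c>0.
\end{equation}
A vector $u\ne0$ is an \emph{eigenvector} of $J$ with eigenvalue $\lambda$ if $\lambda\eta\in\partial J(u)$ for some $\eta\in\partial H(u)$. The set of eigenvalues is denoted by $\spt(J)$.
\end{definition}

\begin{example}\label{ex:plap}
Let $\Omega\subset\R^n$ be open and bounded, and let $X=L^p(\Omega)$. Set $J(u)=\frac1p\int_\Omega|\nabla u|^p\,dx$ on $W_0^{1,p}(\Omega)$ and $J=\infty$ elsewhere. The eigenvectors are the nontrivial weak solutions of $-\Delta_pu=\lambda|u|^{p-2}u$ with zero boundary values.
\end{example}

\begin{example}\label{ex:linear}
For $p=2$, a self-adjoint operator $A\ge c^{-1}$ on a Hilbert space gives the functional $J(u)=\frac12|A^{1/2}u|_H^2$ and the eigenproblem $Au=\lambda u$.
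\end{example}

A \emph{contraction} from a pair $(H,J)$ on $X$ to a pair $(H',J')$ on $X'$ is a linear map $L\colon X\to X'$ with $H'\circ L\le H$ and $J'\circ L\le J$. The simplest pairs are $(h,\lambda h)$ on $\R$, where $h(a)=\frac1p|a|^p$ and $\lambda>0$.

\begin{definition}[Filter, fractional power]\label{def:filter}
A \emph{filter} $F$ assigns to every pair $(H,J)$ an absolutely $p$-homogeneous functional $F(J)=F(H,J)\in\Gamma_0(X)$ in such a way that
\begin{equation}\label{eq:filter}
F(H',J')\circ L\le F(H,J)\quad\text{for every contraction }L.
\end{equation}
Its \emph{filter function} $f$ is defined by $F(h,\lambda h)=f(\lambda)h$, and we require $0<f(1)<\infty$. Given a pair, we say that $F$ has \emph{order at least $s$ at $u\in X$} if
\begin{equation}\label{eq:order}
F(\alpha J)(u)\le\alpha^sF(J)(u)\quad\text{for }\tfrac12\le\alpha\le1.
\end{equation}
A \emph{fractional power of order} $s\in(0,1)$ is a filter with $f(1)=1$ and $F(\alpha J)=\alpha^sF(J)$ for all pairs and all $\alpha>0$. In this case $f(\lambda)=\lambda^s$.
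\end{definition}

\begin{example}\label{ex:moreau}
The Moreau envelope $J_\tau(u)=\min_v\frac1\tau H(u-v)+J(v)$ is a filter. Its filter function $\lambda\,(1+(\tau\lambda)^{q-1})^{1-p}$ is the rescaling found in \cite{LFT}. Since $(\alpha J)_\tau=\alpha J_{\alpha\tau}$, the formula
\begin{equation}\label{eq:bala}
J^{[s]}\coloneqq\frac1{c_s}\int_0^\infty\tau^{-s}J_\tau\,d\tau,
\qquad c_s\coloneqq\int_0^\infty\tau^{-s}(1+\tau^{q-1})^{1-p}\,d\tau,
\end{equation}
defines a fractional power of order $s$. Its lower semi-continuity follows from Fatou's lemma. In Example~\ref{ex:linear}, this is Balakrishnan's formula \cite{Bala} for the energy of $A^s$. In general, $J^{[s]}$ is the $p$-th power of a norm of the real interpolation space $(X,\dom J)_{s,p}$, see \cite{BL}.
\end{example}

\subsection*{Related work and contributions of the paper}

The closest earlier results concern the Moreau envelope. Bungert and Burger \cite{BB} identified eigenvectors with scaled fixed points of the proximal operator. The statement on the eigenvalues of $J_\tau$ in \cite{LFT} relies on the identity $J_\tau^*=J^*+\tau^{q-1}H^*$, which turns the filter into a shift of the dual problem. This argument does not extend even to sums of Moreau envelopes. Other notions of nonlinear fractional powers have been studied through extension problems and semigroups, see \cite{dTGV,HHL}. We are not aware of an earlier spectral mapping theorem for general filters or for the power \eqref{eq:bala}.

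Filters are exact interpolation functors \cite{AG,BL,BK}, written in terms of functionals. One-sided estimates for widths under interpolation are classical \cite{Triebel}. In the first part of this paper we prove the identity
\[
\lambda_k(F(J))=f(\lambda_k(J))
\]
for every filter, every pair, and every variational eigenvalue. The lower bound uses the idea that min-max values survive duality, which is due to Tudisco and Zhang \cite{TZ} and was extended to infinite dimensions by Zhang \cite{Zhang}.

Variational eigenvalues need not exhaust the spectrum, even for the Dirichlet $p$-Laplacian, as Bobkov has shown \cite{Bobkov}. The harder question is therefore whether a filter can create eigenvalues that min-max principles do not detect. The answer depends on the geometry of $X$. For $1<r<\infty$ and $a,b\in\R$, let
\[
\varphi(a)=|a|^{r-1}\operatorname{sign}a,\qquad D(a,b)=(a-b)(\varphi(a)-\varphi(b)).
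\]
Thus $D$ is the symmetric Bregman distance of $\frac1r|\cdot|^r$. We define
\begin{equation}\label{eq:threshold}
s_*(r)\coloneqq1-\inf_{a<z<b}\frac{\big(\sqrt{D(a,z)}+\sqrt{D(z,b)}\big)^2}{D(a,b)}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, applies when $X$ is a quotient of a subspace of $L^r$. It states that filters of order greater than $s_*(r)$ create no new eigenvectors and no new spectrum. No smoothness of $J$ and no compactness are assumed. Since $s_*(2)=0$, this covers all fractional powers in Hilbert spaces. Theorem~\ref{thm:sharp} shows that the threshold is sharp: for every smaller order, some fractional power has a spurious eigenvalue. We do not decide the endpoint $s=s_*(r)$ for $r\neq2$.

The proof associates a rank-one projection with an eigenvector of $F(J)$. This projection is split into a part adapted to $H$ and a part adapted to $J$. The splitting combines the numerical range of Lumer \cite{Lumer} with a minimax argument of the kind used for Pietsch's domination theorem \cite{Pietsch}. A sharp inequality for averages of projections in $L^r$ then forces the two parts to coincide.

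\subsection*{Structure of this work}

Section~\ref{sec:var} contains the results that hold in every reflexive space. In Section~\ref{sec:main} we prove the spectral mapping theorem and apply it to Hilbert spaces and to the $p$-Laplacian. Spurious eigenvalues below the threshold are constructed in Section~\ref{sec:sharp}. Section~\ref{sec:conclusion} lists the questions that remain.

\subsection*{Notation and prerequisites from convex analysis}

We write $|u|_J=(pJ(u))^{1/p}$, which is a norm on $\dom J$. The dual norms on $X^*$ are $|\cdot|_{H^*}$ and $|\zeta|_{J^*}=\sup\{\la\zeta,u\ra:|u|_J\le1\}$. Density of $\dom J$, the bound \eqref{eq:growth}, and lower semi-continuity give
\begin{equation}\label{eq:dualnorm}
0<|\zeta|_{J^*}\le c^{1/p}|\zeta|_{H^*}\quad(\zeta\neq0),
\qquad |u|_J=\sup_{|\zeta|_{J^*}\le1}\la\zeta,u\ra\quad(u\in X).
\end{equation}
The operator norms of a linear map between pairs are denoted by $\|L\|_H$ and $\|L\|_J$. We use the Rayleigh quotient, its dual counterpart, and the cosine similarity,
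\[
R(u)=\frac{|u|_J^p}{|u|_H^p},\qquad
\Lambda(\zeta)=\frac{|\zeta|_{H^*}^p}{|\zeta|_{J^*}^p},\qquad
\cosim(u,\zeta)=\frac{\la\zeta,u\ra}{|u|_H|\zeta|_{H^*}}.
\]
The same quantities for $F(J)$ carry the subscript $F$. In the notation of \cite{LFT}, $\Lambda=R_*^{1-p}$ and the duality gap equals $R(u)^{-1/p}-\Lambda(\zeta)^{-1/p}$. The next lemma is a variant of their description of its roots, with subgradients of $H$ in place of those of $J$.

\begin{lemma}\label{lem:gap}
Let $u\ne0$ and $\eta\in\partial H(u)$. Then $\Lambda(\eta)\le R(u)$. Moreover, $\lambda\eta\in\partial J(u)$ if and only if $\Lambda(\eta)=R(u)=\lambda$.
\end{lemma}

\begin{proof}
We may assume $|u|_H=1$. Then $|\eta|_{H^*}=\la\eta,u\ra=1$, so $|u|_J|\eta|_{J^*}\ge1$. This is the first claim. Eigenvalues are positive by Euler's identity. For $\lambda>0$, Young's inequality gives
\[
J(u)+J^*(\lambda\eta)=\tfrac1p|u|_J^p+\tfrac1q(\lambda|\eta|_{J^*})^q
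\ge\lambda|u|_J|\eta|_{J^*}\ge\la\lambda\eta,u\ra.
\]
The inclusion $\lambda\eta\in\partial J(u)$ means equality throughout. This happens exactly when $|u|_J^p=\lambda=|\eta|_{J^*}^{-p}$.
\end{proof}

\begin{definition}[Spectrum]
A real number $\lambda$ belongs to the \emph{spectrum} $\sigma(J)$ if there are unit vectors $u_n$ and $\eta_n\in\partial H(u_n)$ with $R(u_n)\to\lambda$ and $\Lambda(\eta_n)\to\lambda$.
\end{definition}

Thus $\spt(J)\subset\sigma(J)$, with equality in finite dimensions. In Example~\ref{ex:linear}, the condition reads $\la Au_n,u_n\ra\to\lambda$ and $\la A^{-1}u_n,u_n\ra\to\lambda^{-1}$, so $\sigma(J)$ is the whole spectrum of $A$.

We also need the following minimax theorem \cite{Fan}. Let $K$ be a compact convex subset of a Hausdorff locally convex space and let $\mathcal T$ be a convex set. If $\Phi\colon K\times\mathcal T\to\R$ is continuous and affine in the first variable and concave in the second, then $\min_K\sup_{\mathcal T}\Phi=\sup_{\mathcal T}\min_K\Phi$.

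\section{Filters and the variational spectrum}\label{sec:var}

In this section, the pair $(H,J)$ and the filter $F$ are arbitrary.

\subsection{Primal and dual bounds}

Comparison with one-dimensional pairs bounds $F(J)$ from both sides. This is the standard estimate of an interpolation functor by its characteristic function \cite{BK}.

\begin{lemma}\label{lem:bounds}
The function $f$ is positive, finite, nondecreasing, and continuous, and $(H,F(J))$ is a pair. For all nonzero $u\in X$ and $\zeta\in X^*$,
\begin{equation}\label{eq:lower}
f(\Lambda(\zeta))\,|\cosim(u,\zeta)|^p\le R_F(u),
\end{equation}
and hence $f(\Lambda(\zeta))\le\Lambda_F(\zeta)$. If $u\in\dom J\setminus\{0\}$ and $\eta\in\partial H(u)$, then
\begin{equation}\label{eq:sandwich}
f(\Lambda(\eta))\le\Lambda_F(\eta)\le R_F(u)\le f(R(u)).
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda\le\lambda'$. The identity is a contraction from $(h,\lambda'h)$ to $(h,\lambda h)$, and multiplication by $(\lambda/\lambda')^{1/p}$ is a contraction in the opposite direction. Therefore $f(\lambda)\le f(\lambda')\le\frac{\lambda'}{\lambda}f(\lambda)$, which gives the properties of $f$.

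The map $a\mapsto au/|u|_H$ is a contraction from $(h,R(u)h)$ to $(H,J)$, so $R_F(u)\le f(R(u))$. The functional $\zeta/|\zeta|_{H^*}$ is a contraction from $(H,J)$ to $(h,\Lambda(\zeta)h)$, which gives \eqref{eq:lower}. These bounds show that $\dom F(J)\supset\dom J$ and $F(J)\ge f(1/c)H$. Thus $(H,F(J))$ is a pair, and Lemma~\ref{lem:gap} supplies the middle inequality of \eqref{eq:sandwich}.
\end{proof}

In particular, filters can be composed. The composition of fractional powers of orders $s$ and $s'$ is a fractional power of order $ss'$.

\subsection{Variational eigenvalues}

For an integer $1\le k\le\dim X$, the $k$-th variational eigenvalue is
\[
\lambda_k(J)=\inf_A\,\sup_{u\in A}R(u)\in(0,\infty).
\]
Here $A$ runs through the compact symmetric subsets of $X\setminus\{0\}$ of Krasnoselskii genus at least $k$, that is, those with no odd continuous map into $\R^{k-1}\setminus\{0\}$.

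\begin{theorem}[Mapping of the variational spectrum]\label{thm:var}
Every eigenvector of $J$ with eigenvalue $\lambda$ is an eigenvector of $F(J)$ with eigenvalue $f(\lambda)$. Moreover, $f(\sigma(J))\subset\sigma(F(J))$ and
\[
\lambda_k(F(J))=f(\lambda_k(J))\quad\text{for all integers }1\le k\le\dim X.
\]
\end{theorem}

\begin{proof}
The first two claims and the inequality $\lambda_k(F(J))\le f(\lambda_k(J))$ follow from \eqref{eq:sandwich} and Lemma~\ref{lem:gap}.

For the reverse inequality we use a selection principle. Let $K$ be a compact symmetric subset of a Banach space, and let $S$ be a convex symmetric set of continuous linear functionals. Suppose that every $x\in K$ admits $\xi\in S$ with $\la\xi,x\ra>1-\varepsilon$. A finite partition of unity gives a continuous map $\xi_0\colon K\to S$ with $\la\xi_0(x),x\ra>1-\varepsilon$. The map $x\mapsto\frac12(\xi_0(x)-\xi_0(-x))$ has the same properties and is odd.

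Suppose that some admissible set $A$ satisfies $\nu\coloneqq\sup_AR_F<f(\lambda_k(J))$. We may assume that $A$ lies in the unit sphere. Choose $\lambda>0$ and $\varepsilon\in(0,1)$ with
\[
\nu<(1-\varepsilon)^pf(\lambda),\qquad\lambda<(1-\varepsilon)^p\lambda_k(J).
\]
The selection principle gives an odd continuous map $\eta$ from $A$ into the unit ball of $X^*$ with $\la\eta(u),u\ra>1-\varepsilon$. By \eqref{eq:lower}, every $\zeta\in\eta(A)$ satisfies $f(\Lambda(\zeta))<f(\lambda)$. Hence $\Lambda(\zeta)<\lambda$ and $|\zeta|_{J^*}>(1-\varepsilon)\lambda^{-1/p}$.

We apply the principle again, with $K=\eta(A)$ and $S=\{w\in X:|w|_J^p\le\lambda\}$. This yields an odd continuous map $w\colon\eta(A)\to S$ with $|w(\zeta)|_H\ge\la\zeta,w(\zeta)\ra>1-\varepsilon$. The set $w(\eta(A))$ is admissible, and on it $R\le\lambda(1-\varepsilon)^{-p}<\lambda_k(J)$. This is a contradiction.
\end{proof}

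\begin{remark}
The set $w(\eta(A))$ lies in a finite-dimensional subspace of $\dom J$. For $F(J)=J$, the construction shows that such sets suffice in the definition of $\lambda_k(J)$. In Example~\ref{ex:plap} we therefore obtain the usual Lusternik--Schnirelmann eigenvalues, defined with compact subsets of $W_0^{1,p}(\Omega)$.
\end{remark}

\section{The spectral mapping theorem}\label{sec:main}

In this section, $X$ is a \emph{subquotient of $L^r$} with $1<r<\infty$. This means that $X=Y/Z$ isometrically, where $Z\subset Y$ are closed subspaces of a real $L^r$ space over some measure space. The exponent $r$ may differ from $p$. Hilbert spaces are included with $r=2$. So is $L^r$ modulo constants, which arises for Neumann problems and on graphs. We write $s_*=s_*(r)$ and $r'=\frac r{r-1}$.

\subsection{The threshold}

\begin{lemma}[Size of the threshold]\label{lem:size}
With $\vartheta=|1-\frac2r|$ we have
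\[
\frac{\vartheta^2}4\le s_*(r)\le\frac{2\vartheta^2}{1+\vartheta^2}<1.
\]
\end{lemma}

\begin{proof}
Let $\psi(a)=|a|^{r/2}\operatorname{sign}a$. We claim that
\begin{equation}\label{eq:mazur}
(1-\vartheta^2)(\psi(a)-\psi(b))^2\le D(a,b)\le(1+\vartheta^2)(\psi(a)-\psi(b))^2.
\end{equation}
The left side is the Stroock--Varopoulos inequality, obtained by applying Cauchy--Schwarz to $\int_a^b\psi'$. If $ab\ge0$, the arithmetic-geometric mean inequality gives $D(a,b)\le(\psi(a)-\psi(b))^2$. If $ab<0$, we may rescale to $a=-e^{-2\tau/r}$ and $b=e^{2\tau/r}$. Then
\[
(\psi(a)-\psi(b))^2=4\cosh^2\tau,\qquad D(a,b)=4\cosh^2\tau+4\sinh^2(\vartheta\tau),
\]
and $|\sinh(\vartheta\tau)|\le\vartheta\cosh\tau$ completes the proof of \eqref{eq:mazur}.

Inserting \eqref{eq:mazur} into \eqref{eq:threshold} gives $1-s_*\ge\frac{1-\vartheta^2}{1+\vartheta^2}$. The choice $\tau=1$, $z=0$ gives $s_*\ge\sinh^2\vartheta/(\cosh^21+\sinh^2\vartheta)\ge\vartheta^2/4$.
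\end{proof}

For example, $0.11<s_*(3)\le0.2$, where the lower bound comes from the triple $(-0.2,\,0.3,\,1)$. The threshold enters our proof through the following inequality.

\begin{lemma}[Covariance inequality]\label{lem:cov}
For every real random variable $x$ with finitely many values and every $z\in\R$,
\[
(\E x-z)\big(\E\varphi(x)-\varphi(z)\big)\ge-s_*\big(\E|x|^r-\E x\,\E\varphi(x)\big).
\]
\end{lemma}

\begin{proof}
For $x_1,x_2\in\R$, set $A_i=x_i-z$, $A_i^*=\varphi(x_i)-\varphi(z)$, and $d_i=\operatorname{sign}(A_i)\sqrt{A_iA_i^*}$. We claim that
\begin{equation}\label{eq:kernel}
A_1A_2^*+A_2A_1^*+s_*D(x_1,x_2)\ge2d_1d_2.
\end{equation}
If $A_1A_2\ge0$, this follows from the arithmetic-geometric mean inequality. Otherwise $z$ lies strictly between $x_1$ and $x_2$. Since $D(x_1,x_2)=d_1^2+d_2^2-A_1A_2^*-A_2A_1^*$, the difference of the two sides of \eqref{eq:kernel} is then
\[
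\big(\sqrt{D(x_1,z)}+\sqrt{D(x_2,z)}\big)^2-(1-s_*)D(x_1,x_2),
\]
which is nonnegative by \eqref{eq:threshold}.

Now let $x_1,x_2$ be independent copies of $x$ and take expectations in \eqref{eq:kernel}. The right side becomes $2(\E d_1)^2\ge0$, and $\E D(x_1,x_2)=2(\E|x|^r-\E x\,\E\varphi(x))$.
\end{proof}

\subsection{Averages of norming projections}

Both $X$ and $X^*$ are uniformly convex. Every unit vector $v$ has a unique norming functional $v^*\in\partial H(v)$, and we define its \emph{norming projection} by
\[
P_vy=\la v^*,y\ra v.
\]
For unit vectors $v,w$, uniform convexity of $X$ and $X^*$ gives
\begin{equation}\label{eq:uc}
\|P_v-P_w\|_H\to0\quad\text{uniformly as }|\la v^*,w\ra|\to1.
\end{equation}
Since $\|P_u\|_J=|u|_J|u^*|_{J^*}$, Lemma~\ref{lem:gap} shows that
\begin{equation}\label{eq:projection}
\text{a unit vector $u$ is an eigenvector of $J$}\iff\|P_u\|_J\le1.
\end{equation}

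Let $\mathcal C$ be the closed convex hull of all $P_v$ in the weak operator topology. It is compact in this topology because $X$ is reflexive. By convexity, it is also the closed convex hull in the strong operator topology.

\begin{lemma}[Inequality for averaged projections]\label{lem:average}
There is a continuous function $\chi\ge0$ with $\chi(0)=0$, depending only on $X$, with the following property. Let $C\in\mathcal C$, let $u$ be a unit vector, and let $y\in X$ satisfy $Cy\ne0$. Then there are $\pi\in X^*$ with $|\pi|_{H^*}\le1$ and $\delta\in[0,\frac1{1-s_*}]$ such that $\rho\coloneqq\la\pi,y\ra\ge|Cy|_H$ and
\begin{equation}\label{eq:average}
\la\pi,Cy\ra=(1-\delta)\rho,\qquad\la\pi,(I-P_u)Cy\ra\ge-s_*\delta\rho.
\end{equation}
Moreover, $\|C-P_v\|_H\le\chi(\delta)$ for $v=Cy/|Cy|_H$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $C=\sum_ic_iP_{v_i}$ be a finite convex combination. Choose $\rho>0$ and $a_i\in\R$ with $\la v_i^*,y\ra=\rho\varphi(a_i)$ and $\sum_ic_i|a_i|^r=1$. Put
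\[
w=\sum_ic_i\varphi(a_i)v_i,\qquad\pi=\sum_ic_ia_iv_i^*,\qquad\delta=1-\la\pi,w\ra.
\]
Then $Cy=\rho w$ and $\la\pi,y\ra=\rho$. Hölder's inequality gives $|w|_H\le1$ and $|\pi|_{H^*}\le1$, so $\delta\ge0$ and $\rho\ge|Cy|_H$. We show that
\begin{equation}\label{eq:integrated}
\la\pi-\varphi(z)u^*,\,w-zu\ra\ge-s_*\delta\quad\text{for all }z\in\R.
\end{equation}
This inequality makes sense for every normalized family $(a_i)$, and both sides are continuous in it. We may therefore assume that all $a_i$ are nonzero.

A unit vector $v_i\in Y/Z$ has a representative $\tilde v_i\in Y$ of $L^r$ norm one. By minimality, $\varphi(\tilde v_i)$ annihilates $Z$, and so it represents $v_i^*$. Choose $\tilde u$ in the same way. Let $x$ be the random function that equals $\tilde v_i/a_i$ with probability $c_i|a_i|^r$. Then $\E x$ represents $w$, the function $\E\varphi(x)$ represents $\pi$, and $\E\int|x|^r=1$. We apply Lemma~\ref{lem:cov} at each point of the measure space, with the value of $z\tilde u$ in place of $z$. Integration gives \eqref{eq:integrated}.

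For $z=0$, we obtain $\delta\le\frac1{1-s_*}$. For $z=\la u^*,w\ra$, the vector $w-zu=(I-P_u)w$ is annihilated by $u^*$, and we obtain \eqref{eq:average}.

\emph{Step 2.} For such $C$ and $\delta<1$, Hölder's inequality gives
\[
\sum_ic_i|\la v_i^*,v\ra|^{r'}\ge\la\pi,v\ra^{r'}\ge(1-\delta)^{r'}\ge1-r'\delta.
\]
The indices with $|\la v_i^*,v\ra|^{r'}<1-\sqrt\delta$ thus have total weight at most $r'\sqrt\delta$. Applying \eqref{eq:uc} to the other indices, we see that $\|C-P_v\|_H\to0$ uniformly as $\delta\to0$. Since always $\|C-P_v\|_H\le2$, a function $\chi$ as claimed exists.

\emph{Step 3.} A general $C\in\mathcal C$ is the strong limit of a net $(C_j)$ of finite convex combinations. Along a subnet, $\pi_j\to\pi$ weakly and $\delta_j\to\delta$. All assertions pass to the limit, because $C_jy\to Cy$ in norm and the operator norm is lower semi-continuous under strong convergence.
\end{proof}

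\subsection{Splitting and rigidity}

We first show that the norming projection of an approximate eigenvector of $F(J)$ splits into two parts and a small error.

\begin{proposition}[Splitting]\label{prop:split}
Let $0<s<1$. Let $u_n\in\dom F(J)$ be unit vectors at which $F$ has order at least $s$, and assume $R_F(u_n)/\Lambda_F(u_n^*)\to1$. Then, for large $n$, there are bounded operators $C_n,B_n,E_n$ on $X$ with
\begin{equation}\label{eq:split}
P_{u_n}=(1-s)C_n+sB_n+E_n,\qquad C_n\in\mathcal C,\quad\|B_n\|_J\le1,\quad\|E_n\|_H\to0.
\end{equation}
\end{proposition}

\begin{proof}
Write $t=1-s$ and $|u_n|_F|u_n^*|_{F^*}=1+\gamma_n$, so that $0\le\gamma_n\to0$. Choose $\varepsilon_n>0$ with $\varepsilon_n\to0$ and $\gamma_n/\varepsilon_n\to0$. We now suppress the index $n$.

Let $\mathcal T$ be the linear span of the operators $\la\zeta,\cdot\ra y$ with $\zeta\in X^*$ and $y\in\dom J$. Every $T\in\mathcal T$ has finite rank and satisfies $\|T\|_J<\infty$. Set
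\[
\omega(T)=\sup_{|v|_H=1}\la v^*,Tv\ra=\max_{C\in\mathcal C}\tr(TC).
\]
Fix $T\in\mathcal T$ with $\|T\|_H=1$, and put
\[
L=I+\varepsilon T,\qquad N_0=\|L\|_H,\qquad N_1=1+\varepsilon\|T\|_J\ge\|L\|_J.
\]
We claim that, for large $n$ and all such $T$,
\begin{equation}\label{eq:L}
\la u^*,Lu\ra\le(1+\gamma)(tN_0+sN_1).
\end{equation}
If $N_1\ge N_0$, then $L/N_1$ is a contraction of $(H,J)$. By \eqref{eq:filter} we get $\la u^*,Lu\ra\le(1+\gamma)N_1$. Averaging this with $\la u^*,Lu\ra\le N_0$ gives \eqref{eq:L}. If $N_1<N_0$, then $L/N_0$ is a contraction from $(H,\alpha J)$ to $(H,J)$, where $\alpha=(N_1/N_0)^p\ge(1+\varepsilon)^{-p}\ge\frac12$. By \eqref{eq:filter} and \eqref{eq:order},
\[
|Lu|_F\le N_0^tN_1^s|u|_F\le(tN_0+sN_1)|u|_F,
\]
and \eqref{eq:L} follows again.

Uniform smoothness of $X$ gives $N_0\le1+\varepsilon\omega(T)+o(\varepsilon)$, uniformly in $T$. Also $\la u^*,Lu\ra=1+\varepsilon\tr(TP_u)\le2$. Hence \eqref{eq:L} and homogeneity in $T$ yield
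\begin{equation}\label{eq:T}
\tr(TP_u)\le t\,\omega(T)+s\|T\|_J+e\|T\|_H\quad\text{for all }T\in\mathcal T,
\end{equation}
where $e=2\gamma/\varepsilon+o(1)$ is nonnegative, is independent of $T$, and tends to zero.

Let $K=\mathcal C\times\{E:\|E\|_H\le e\}$, which is compact and convex in the weak operator topology. Consider
\[
\Phi\big((C,E),T\big)=\tr\big(T(P_u-tC-E)\big)-s\|T\|_J.
\]
Operators $E$ of rank one show that $\max_{\|E\|_H\le e}\tr(TE)\ge e\|T\|_H$. Thus \eqref{eq:T} implies $\min_K\Phi(\cdot,T)\le0$ for each $T$. By the minimax theorem, a single $(C,E)\in K$ satisfies $\Phi\le0$ for all $T$. Put $B=(P_u-tC-E)/s$. The choice $T=\la\zeta,\cdot\ra y$ gives $\la\zeta,By\ra\le|\zeta|_{J^*}|y|_J$, and \eqref{eq:dualnorm} shows that $\|B\|_J\le1$.
\end{proof}

Above the threshold, every such splitting is asymptotically trivial.

\begin{proposition}[Rigidity]\label{prop:rigid}
If $s_*<s<1$ and \eqref{eq:split} holds for unit vectors $u_n$, then $\|B_n-P_{u_n}\|_H\to0$.
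\end{proposition}

\begin{proof}
We suppress $n$ and write $t=1-s$ and $e=\|E\|_H$. The constants in $O(e)$ depend only on $s$ and $r$. The proof estimates one resolvent from the side of $J$ and then from the side of $H$.

\emph{Step 1: the resolvent exists.} Let $\mu\ge s$, $0\le\theta\le t$, and $y\in X$. If $Cy\ne0$, Lemma~\ref{lem:average} and $\theta<1-s_*$ give
\[
|(\mu+\theta C)y|_H\ge\big(\mu+\theta(1-\delta)\big)\rho
\ge\Big(s-\frac{\theta s_*}{1-s_*}\Big)\rho\ge(s-s_*)|Cy|_H.
\]
The resulting inequality is trivial if $Cy=0$. It follows that
\[
s|y|_H\le\Big(1+\frac1{s-s_*}\Big)|(\mu+\theta C)y|_H.
\]
By the method of continuity in $\theta$, the operator $\mu+tC$ is invertible. For small $e$, so is $\mu+tC+E$, and the inverses are uniformly bounded for $\mu\ge s$. Therefore
\[
g(\mu)=\la u^*,(\mu+tC+E)^{-1}u\ra
\]
is continuous on $[s,\infty)$, and it tends to zero at infinity.

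\emph{Step 2: the estimate from $J$.} We claim that $g(s)\le1$. Otherwise $g(\mu)=1$ for some $\mu>s$. The functional $\xi=u^*\circ(\mu+tC+E)^{-1}$ then satisfies $\la\xi,u\ra=1$ and
\[
s\,\xi\circ B=\xi\circ(P_u-tC-E)=u^*-(u^*-\mu\xi)=\mu\xi.
\]
Since $\|B\|_J\le1$, we obtain $\mu|\xi|_{J^*}\le s|\xi|_{J^*}$. This is impossible, as $0<|\xi|_{J^*}<\infty$ by \eqref{eq:dualnorm}.

\emph{Step 3: the estimate from $H$.} Let $y=(s+tC+E)^{-1}u$ and $g=\la u^*,y\ra\le1$. Then $y$ is uniformly bounded and
\begin{equation}\label{eq:resolvent}
u=sy+tCy+O(e).
\end{equation}
Applying $u^*$ gives
\begin{equation}\label{eq:Cy}
\la u^*,Cy\ra\ge1-O(e).
\end{equation}
For large $n$, Lemma~\ref{lem:average} thus provides $\pi$, $\delta$, and $\rho\ge\frac12$. Applying $\pi$ to \eqref{eq:resolvent} gives $\la\pi,u\ra=(1-t\delta)\rho+O(e)$. Here $1-t\delta>0$, because $\delta\le\frac1{1-s_*}$. We now apply $\pi\circ(I-P_u)$ to \eqref{eq:resolvent}. With \eqref{eq:average} and $g\le1$, we find
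\begin{align*}
0&=s\big(\rho-g\la\pi,u\ra\big)+t\la\pi,(I-P_u)Cy\ra+O(e)\\
&\ge s\rho-s(1-t\delta)\rho-ts_*\delta\rho-O(e)\\
&=(s-s_*)\,t\delta\rho-O(e).
\end{align*}
Hence $\delta=O(e)$, and $\|C-P_v\|_H\to0$ for $v=Cy/|Cy|_H$.

\emph{Step 4: identification of $v$.} Equation \eqref{eq:resolvent} now reads $u=sy+tP_vy+o(1)$. Applying $v^*$ gives $\la v^*,y\ra=\la v^*,u\ra+o(1)$, so \eqref{eq:Cy} becomes
\[
\la u^*,v\ra\la v^*,u\ra\ge1-o(1).
\]
By \eqref{eq:uc}, $\|P_v-P_u\|_H\to0$. Consequently $s(B-P_u)=t(P_u-C)-E$ tends to zero in norm.
\end{proof}

\subsection{Main result and applications}

\begin{theorem}[Spectral mapping]\label{thm:main}
Let $(H,J)$ be a pair on a subquotient of $L^r$, $1<r<\infty$. Let $F$ be a filter and let $s>s_*(r)$.
\begin{enumerate}
\item[(i)] Every eigenvector of $F(J)$ at which $F$ has order at least $s$ is an eigenvector of $J$.
\item[(ii)] Suppose that $F$ has order at least $s$ at every vector of every pair, as is the case for a fractional power of order $s$. Then $J$ and $F(J)$ have the same eigenvectors, and
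\[
\spt(F(J))=f(\spt(J)),\qquad\sigma(F(J))=f(\sigma(J)).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Decreasing $s$ preserves \eqref{eq:order}, so we may assume $s<1$.

(i) Let $u$ be such an eigenvector, with $|u|_H=1$. By Lemma~\ref{lem:gap}, $R_F(u)=\Lambda_F(u^*)$. Propositions~\ref{prop:split} and~\ref{prop:rigid}, applied to the constant sequence $u$, give operators $B_n\to P_u$ with $\|B_n\|_J\le1$. Lower semi-continuity of $J$ implies $\|P_u\|_J\le1$. By \eqref{eq:projection}, $u$ is an eigenvector of $J$.

(ii) In view of (i) and Theorem~\ref{thm:var}, it remains to show that $\sigma(F(J))\subset f(\sigma(J))$. Let $u_n$ be unit vectors with $R_F(u_n)\to\nu$ and $\Lambda_F(u_n^*)\to\nu$. The order condition gives $f(2\lambda)\ge2^sf(\lambda)$, so $f$ is unbounded. As $f(\Lambda(u_n^*))\le\Lambda_F(u_n^*)$, we can pass to a subsequence with $\Lambda(u_n^*)\to\lambda\in[1/c,\infty)$.

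Choose $w_n$ with $\la u_n^*,w_n\ra=1$ and $|w_n|_J^p\to\lambda$. These vectors are bounded in $X$ by \eqref{eq:growth}, and $P_{u_n}w_n=u_n$. With the operators $B_n$ from the two propositions, we get
\[
|B_nw_n-u_n|_H\to0,\qquad\limsup_n|B_nw_n|_J^p\le\lambda.
\]
Let $v_n=B_nw_n/|B_nw_n|_H$. Then $v_n^*-u_n^*\to0$ in $X^*$, by uniform smoothness. From \eqref{eq:dualnorm}, applied to $J$ and to $F(J)$, we obtain $\Lambda(v_n^*)\to\lambda$ and $\Lambda_F(v_n^*)\to\nu$. Since $\Lambda(v_n^*)\le R(v_n)\le\lambda+o(1)$, it follows that $\lambda\in\sigma(J)$. Finally, \eqref{eq:sandwich} for $v_n$ gives $\nu=f(\lambda)$.
\end{proof}

In Hilbert spaces the threshold vanishes, and part (i) also covers bounded filters.

\begin{corollary}[Hilbert spaces]\label{cor:hilbert}
Let $(H,J)$ be a pair on a Hilbert space. Then Theorem~\ref{thm:main}(ii) applies to every fractional power. Moreover, if $\varrho\ne0$ is a positive measure on $(0,\infty)$ with $\int(1+\tau)^{-1}d\varrho<\infty$, then $\int J_\tau\,d\varrho(\tau)$ has exactly the eigenvectors of $J$.
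\end{corollary}

\begin{proof}
The first claim holds because $s_*(2)=0$. For the second, let $u$ be an eigenvector of the filtered functional $F(J)=\int J_\tau\,d\varrho$.

Since $\dom J$ is dense, some $y\in\dom J$ satisfies $H(u-y)<H(u)$. Small multiples of $y$ show that $v=0$ does not minimize $\frac1\tau H(u-v)+\alpha J(v)$, for any $\alpha,\tau>0$. Hence the concave function $\alpha\mapsto(\alpha J)_\tau(u)$ is strictly increasing. The same is true of the finite concave function $k(\alpha)=F(\alpha J)(u)$.

Set $s=\frac{k(2)-k(1)}{2k(1)}>0$. For $\frac12\le\alpha\le1$, concavity gives
\[
k(\alpha)\le\big(1-2s(1-\alpha)\big)k(1)\le\alpha^sk(1).
\]
Thus $u$ is an eigenvector of $J$ by Theorem~\ref{thm:main}(i). The converse is contained in Theorem~\ref{thm:var}.
\end{proof}

No smoothness is needed here. For instance, $|\cdot|_J$ may be the total variation of the zero extension of a function in $L^2(\Omega)$, with $\Omega\subset\R^2$ open and bounded.

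In $L^p$, the inequality $s_*(p)<1$ allows us to reach every order by composition.

\begin{corollary}[Fractional powers of the $p$-Laplacian]\label{cor:plap}
Let $(H,J)$ be as in Example~\ref{ex:plap}, and let $0<s<1$. Choose an integer $m\ge1$ with $s^{1/m}>s_*(p)$. Let $\mathcal E_s$ be obtained from $J$ by applying the power \eqref{eq:bala} of order $s^{1/m}$ a total of $m$ times. Then $\mathcal E_s$ is closed, convex, and absolutely $p$-homogeneous, with domain $(L^p(\Omega),W_0^{1,p}(\Omega))_{s,p}$. For $u\ne0$ and $\lambda>0$,
\[
\lambda^s|u|^{p-2}u\in\partial\mathcal E_s(u)
\iff u\in W_0^{1,p}(\Omega)\ \text{ and }\ -\Delta_pu=\lambda|u|^{p-2}u.
\]
Furthermore, $\lambda_k(\mathcal E_s)=\lambda_k(J)^s$ for all $k$.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:var} and~\ref{thm:main}, with $r=p$, at each of the $m$ steps. The domain is identified by the reiteration formula $(X_0,(X_0,X_1)_{a,p})_{b,p}=(X_0,X_1)_{ab,p}$ for $0<a,b<1$, see \cite[Theorem 3.5.3]{BL}.
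\end{proof}

For $s>s_*(p)$ one may take $\mathcal E_s=J^{[s]}$. For $p=2$, the functional $\mathcal E_s$ is the energy of the spectral fractional Laplacian.

\section{Spurious eigenvalues below the threshold}\label{sec:sharp}

A nearly optimal triple in \eqref{eq:threshold} produces a nontrivial splitting in the plane. We turn this splitting into a fractional power with an additional eigenvalue.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $1<r<\infty$, $r\ne2$, and $0<s<s_*(r)$. Let $X=\R^2$ carry the $\ell^r$ norm. There are a pair $(H,J)$ on $X$, with $J$ strictly convex and continuously differentiable, and a fractional power $F$ of order $s$ such that
\[
\spt(F(J))\supsetneq\{\lambda^s:\lambda\in\spt(J)\}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a nontrivial splitting.} Fix $s<s_1<s_2<s_*(r)$ and put $t=1-s_2$. By \eqref{eq:threshold}, there are $a_1<z<a_2$ such that the numbers $d_i=\sqrt{D(a_i,z)}$ satisfy
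\[
(d_1+d_2)^2<t\,D(a_1,a_2).
\]
For small $\varepsilon>0$, let $u,v_1,v_2$ be the normalizations of $(1,\varepsilon z)$, $(1,\varepsilon a_1)$, and $(1,\varepsilon a_2)$. Define
\[
C=\frac{d_2P_{v_1}+d_1P_{v_2}}{d_1+d_2},\qquad M=P_u-tC.
\]
If $v,w$ are the normalizations of $(1,\varepsilon a)$ and $(1,\varepsilon b)$, direct computation gives
\[
1-\tr(P_vP_w)=\frac{\varepsilon^rD(a,b)}{(1+\varepsilon^r|a|^r)(1+\varepsilon^r|b|^r)}.
\]
Rank-one projections in the plane satisfy $\det\sum_i\alpha_iP_i=\sum_{i<j}\alpha_i\alpha_j(1-\tr(P_iP_j))$. Therefore
\[
\det M=t\,\varepsilon^rd_1d_2\left(\frac{t\,D(a_1,a_2)}{(d_1+d_2)^2}-1+o(1)\right)>0
\]
for small $\varepsilon$. Also $\tr M=s_2$, and $M\to s_2\operatorname{diag}(1,0)$ as $\varepsilon\to0$. Hence
\[
M=\mu_1Q_1+\mu_2Q_2,\qquad\mu_1>\mu_2>0,\qquad\mu_1+\mu_2=s_2,
\]
with spectral projections $Q_1\to\operatorname{diag}(1,0)$ and $Q_2\to\operatorname{diag}(0,1)$.

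\emph{Step 2: the functional.} Set $J=H\circ Q_1+\beta\,H\circ Q_2$ with $\beta\in\{1,2\}$. This functional is strictly convex and continuously differentiable. We have $\|Q_i\|_J=1$, and $\|P_u\|_J\to1$ as $\varepsilon\to0$.

The vector $u$ is not an eigenvector of the matrix $M$. If it were, the other eigenvalue would be $\tr M-\tr(P_uM)=-t(1-\tr(P_uC))\le0$. Thus $Q_1u\ne0$ and $Q_2u\ne0$, so the gradients of $H\circ Q_1$ and $H\circ Q_2$ at $u$ are linearly independent. It follows that $\nabla J(u)$ is parallel to $u^*$ for at most one value of $\beta$. We choose $\beta$ so that $u$ is not an eigenvector of $J$.

\emph{Step 3: an interpolation inequality.} Let $L\ne0$ be a linear map of $\R^2$, and put $x=\|L\|_J/\|L\|_H$. For an operator $Q$ of rank one, $\tr(LQ)\le\|L\|\|Q\|$ holds in either norm. We apply this to $P_u$ and to the terms of $P_u=tC+\mu_1Q_1+\mu_2Q_2$. The result is
\[
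\la u^*,Lu\ra\le\|L\|_H\,\min\{1,\ 1-s_2+s_2x,\ \|P_u\|_J\,x\}.
\]
Since $s_1<s_2$, there is $x_0\in(0,1)$, independent of $\varepsilon$, with $1-s_2+s_2x\le x^{s_1}$ on $[x_0,1]$. We fix $\varepsilon$ so small that $\|P_u\|_J\le x_0^{s_1-1}$. The minimum above is then at most $\min\{1,x^{s_1}\}$ for all $x>0$. Consequently,
\begin{equation}\label{eq:mult}
\la u^*,Lu\ra\le\|L\|_H^{1-\theta}\|L\|_J^\theta\quad\text{for all $L$ and all }0<\theta\le s_1.
\end{equation}

\emph{Step 4: the fractional power.} We use the maximal construction of Aronszajn and Gagliardo \cite{AG}. For any pair $(H',J')$ on a space $X'$, define
\[
|y|_\theta=\frac1{\kappa_\theta}\sup_{L\ne0}\frac{\la u^*,Ly\ra}{\|L\|_H^{1-\theta}\|L\|_J^\theta},
\qquad\kappa_\theta=\max_{v\in\R^2\setminus\{0\}}\frac{\la u^*,v\ra}{|v|_H^{1-\theta}|v|_J^\theta}.
\]
The supremum runs over bounded linear maps $L\colon X'\to\R^2$, and the operator norms are taken from $(H',J')$ to $(H,J)$.

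The functional $F_\theta(J')=\frac1p|\cdot|_\theta^p$ is closed, convex, and absolutely $p$-homogeneous. Composing $L$ with a contraction does not increase either norm, which gives \eqref{eq:filter}. Replacing $J'$ by $\alpha J'$ multiplies $\|L\|_J$ by $\alpha^{-1/p}$, and the choice of $\kappa_\theta$ gives $f(1)=1$. Thus $F_\theta$ is a fractional power of order $\theta$.

Now consider the pair $(H,J)$ itself and $\theta\le s_1$. By \eqref{eq:mult}, $|u|_\theta\le\kappa_\theta^{-1}$. The choice $L=I$ gives $\la u^*,y\ra\le\kappa_\theta|y|_\theta$ for all $y$. By Lemma~\ref{lem:gap}, $u$ is an eigenvector of $F_\theta(J)$ with eigenvalue $\kappa_\theta^{-p}=m(\theta)^\theta$, where
\[
m(\theta)=\min_{v\ne0}\frac{R(v)}{|\cosim(v,u^*)|^{p/\theta}}.
\]

\emph{Step 5: the eigenvalue is new.} The function $\log m$ is concave in $1/\theta$, so $m$ is continuous. The minimum is not attained at a multiple of $u$. Indeed, the cosine similarity is stationary there, so $u$ would be a critical point of $R$, contrary to Step 2. Every minimizer therefore satisfies $|\cosim(v,u^*)|<1$, and $m$ is strictly decreasing.

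The set $\spt(J)$ consists of the critical values of the $C^1$ function $R$ on a circle. By Sard's theorem in dimension one, it has measure zero. We can thus choose $\theta\in(s,s_1)$ with $m(\theta)\notin\spt(J)$. Let $F$ be $F_\theta$ followed by the power \eqref{eq:bala} of order $s/\theta$. This is a fractional power of order $s$. By Theorem~\ref{thm:var}, the set $\spt(F(J))$ contains $m(\theta)^s$ as well as $\lambda^s$ for every $\lambda\in\spt(J)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The eigenvalue rescaling observed in \cite{LFT} is an instance of a general principle. For coercive homogeneous functionals on reflexive spaces, every filter preserves eigenvectors and maps the variational eigenvalues exactly. On subquotients of $L^r$, filters of order above $s_*(r)$ also map the entire spectrum exactly. Any eigenvector computed from such a filtered functional is therefore an eigenvector of the original problem. Below the threshold this can fail, although all variational eigenvalues remain correct.

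Two questions are left open. The first is the endpoint $s=s_*(r)$ for $r\ne2$. The second concerns the particular power \eqref{eq:bala}. Our counterexample uses a power adapted to the pair, and we do not know whether \eqref{eq:bala} itself can have spurious eigenvalues for small $s$. If it cannot, the composition in Corollary~\ref{cor:plap} is unnecessary.

\end{document}
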